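# Hidden convexity by connectedness: a short proof for termwise parallel constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Tal, den Hertog and Laurent proved that a partially separable problem with termwise parallel constraints is equivalent to its epigraph relaxation, provided that the relaxation attains its minimum and that the nonlinear terms are continuous and not strictly dominated by affine functions. We give a short proof that uses no duality, no multipliers and no optimality conditions. It treats single variables and blocks of variables together, and it needs only that the relaxation be bounded below. The same argument gives their theorems for two constraints and for two groups of constraints, under their growth, sign and multiplier conditions.

**Keywords:** hidden convexity, partially separable functions, exact relaxation, connectedness

**JEL classification:** C61

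## 1 Introduction

This note concerns problems of the form

$$
(P)\qquad \min\ \sum_{j=1}^N \big(\alpha_{0j}^Tx_j+\beta_{0j}f_j(x_j)\big)\quad\text{s.t.}\quad \sum_{j=1}^N\big(\alpha_{lj}^Tx_j+\beta_{lj}f_j(x_j)\big)\le\rho_l\quad(l\in L).
$$

Here $L$ is finite, the $x_j\in\mathbb R^{n_j}$ ($n_j\ge1$) are disjoint blocks of variables, and the functions $f_j:\mathbb R^{n_j}\to\mathbb R$ are continuous. Let a new variable $y_j$ stand for $f_j(x_j)$, and write $z_j=(x_j,y_j)$ and $a_{lj}=(\alpha_{lj},\beta_{lj})$. The *epigraph relaxation* of $(P)$ is

$$
(R)\qquad \min\ \sum_{j=1}^N a_{0j}^Tz_j\quad\text{s.t.}\quad \sum_{j=1}^N a_{lj}^Tz_j\le\rho_l\quad(l\in L),\qquad f_j(x_j)\le y_j\quad(j=1,\dots,N).
$$

If the $f_j$ are convex, then $(R)$ is a convex program, although $(P)$ need not be. As in [2], a feasible solution of $(R)$ with $f_j(x_j)=y_j$ for all $j$ is called an *E-solution*. The E-solutions correspond to the feasible solutions of $(P)$, so an optimal solution of $(R)$ that is an E-solution solves $(P)$.

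The main theorem of Ben-Tal, den Hertog and Laurent [2, Theorems 2.2 and 2.3] gives such a solution when the constraints are termwise parallel, no $f_j$ is strictly dominated by an affine function, and $(R)$ attains its minimum. Their proof has three stages. An auxiliary linear program and Farkas' lemma produce multipliers at an optimal solution. Each block with $f_j(x_j)<y_j$ is then replaced using a root of an auxiliary function, found by a case analysis on signs. Finally, the multipliers show that the objective value has not changed. We know of no other proof of the theorem in this generality.

We keep the block-by-block replacement of [2], but consider all harmless replacements of a block at once. They form a convex set, which either meets the graph of $f_j$ or lies entirely above it. Under the hypotheses of the theorem this set contains a hyperplane, and no hyperplane lies above the graph. This needs only the intermediate value theorem and linear algebra. It also applies to every feasible solution, so attainment of the minimum can be weakened to boundedness.

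Moving a relaxed solution to the boundary is a familiar idea in quadratic optimization, for instance in the hard case of the trust region problem [9]. The argument closest to ours is that of Ho-Nguyen and Kılınç-Karzan [6, Theorem 4]. For trust region problems with conic constraints, they follow a direction that harms neither the objective nor the constraints until it reaches the unit sphere. Exactness for diagonal quadratic problems is studied in [1], [3], [4], [8], [11], and Chancelier and De Lara [5] recast the relaxation of [2] in terms of conditional infima. Our contribution is a simpler argument for the nonquadratic, possibly nonconvex functions allowed in [2].

The main theorem is proved in Sections 2.1 and 2.2. Sections 2.3 and 2.4 treat the other exactness theorems of [2], and Table 1 records the correspondence. No result of [2] is used in the proofs.

## 2 Exactness of the epigraph relaxation

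A subset of $\mathbb R^{n_j}\times\mathbb R$ *lies above the graph* of $f_j$ if each of its points $(u,t)$ satisfies the strict inequality $t>f_j(u)$. The direction of the $t$-axis is called *vertical*. Block $j$ of a feasible solution $z$ of $(R)$ is *slack* if $y_j>f_j(x_j)$.

### 2.1 A basic property of slack blocks

For each block, define the convex cone

$$
K_j=\{d\in\mathbb R^{n_j+1}\mid a_{lj}^Td\le0\ \text{ for all } l\in\{0\}\cup L\}.
$$

**Lemma 2.1.** *Let $z$ be feasible for $(R)$, with block $j$ slack. Then one of the following holds:*

*(a) $z_j$ can be replaced by a point on the graph of $f_j$ without losing feasibility or increasing the objective value;*

*(b) $z_j+K_j$ lies above the graph of $f_j$.*

*Proof.* Replacing $z_j$ by a point of $z_j+K_j$ increases neither the objective nor the left-hand side of any linear constraint. So (a) holds if this convex set meets the graph. Otherwise the continuous function $t-f_j(u)$ has no zero on the set. It is positive at $z_j$, hence positive on the whole set, which is (b). $\square$

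A replacement as in (a) leaves the other blocks unchanged. If (b) can be excluded, then at most $N$ replacements produce an E-solution whose objective value is no larger.

### 2.2 The case of termwise parallel constraints

**Definition 2.1** ([2]). The constraints are *termwise parallel* if, for each $j$, the vectors $a_{lj}$ ($l\in L$) span a space of dimension at most one. A continuous function $f$ belongs to the class $\mathcal F_1$ if no affine function $\ell$ satisfies $f<\ell$ everywhere.

This is the multivariate definition of $\mathcal F_1$ in [2, Definition 2.6]. For one variable it is equivalent to [2, Definition 2.4], by the intermediate value theorem. Equality constraints are allowed, since each can be written as two opposite inequalities.

**Theorem 2.1.** *Assume that every $f_j$ belongs to $\mathcal F_1$, that the constraints are termwise parallel, and that $(R)$ is bounded below. Then for every feasible solution of $(R)$ there is an E-solution whose objective value is no larger. In particular, $(P)$ and $(R)$ have the same optimal value, and if $(R)$ attains its minimum, then it does so at an E-solution.*

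*Proof.* Suppose that (b) holds for some feasible $z$ and slack block $j$. As the constraints are termwise parallel, there is a linear hyperplane $V\subset\mathbb R^{n_j+1}$ orthogonal to all $a_{lj}$ with $l\in L$.

No $d\in V$ has $a_{0j}^Td<0$. Such a $d$ would belong to $K_j$, so by (b) we could replace $z_j$ by $z_j+sd$ for every $s\ge0$, and $(R)$ would be unbounded. Since $V=-V$, it follows that $a_{0j}$ is orthogonal to $V$, and so $V\subseteq K_j$.

By (b), the hyperplane $z_j+V$ lies above the graph of $f_j$. It therefore contains no vertical line, so it is the graph of an affine function $\ell$, and $\ell>f_j$ everywhere. This contradicts $f_j\in\mathcal F_1$. $\square$

A problem that attains its minimum is bounded below. Hence Theorem 2.1 contains both Theorem 2.2 of [2] (all $n_j=1$) and Theorem 2.3 of [2] (arbitrary blocks).

**Example 2.1.** Consider minimizing $-\cosh x_1+x_2^2+2x_2$ subject to $\cosh x_1+x_2^2\le2$, with $f_1(u)=\cosh u$ and $f_2(u)=u^2$. Every feasible solution of the relaxation satisfies

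$$
-y_1+y_2+2x_2\ \ge\ -2+2x_2^2+2x_2\ \ge\ -\tfrac52,
$$

with equality at $z_1=(0,\frac74)$, $z_2=(-\frac12,\frac14)$. The first block is slack, and $z_1+K_1$ is the horizontal line $t=\frac74$. This line meets the graph where $\cosh x_1=\frac74$, which gives two optimal E-solutions.

**Remark 2.1.** The class $\mathcal F_1$ cannot be enlarged among continuous functions. If $f<\ell$ everywhere with $\ell$ affine, then the constraint $f(x)=\ell(x)$ is infeasible, while its relaxation is feasible. Boundedness cannot be dropped either, as the example $\min\{x-x^2\mid 0\le x\le1\}$ of [2, Remark 2.2] shows.

**Remark 2.2.** Parallelism enters only through the dimension of $V$. Suppose instead that, for each $j$, the vectors $a_{lj}$ ($l\in L$) have rank at most $n_j$ and that $f_j(u)\to+\infty$ as $\|u\|\to\infty$. Then we can take $V$ to be a line. No line lies above the graph of such an $f_j$, as one sees by following it in a direction in which $t$ does not increase. So the conclusion of Theorem 2.1 again holds if $(R)$ is bounded below. Dimension conditions of this kind appear for quadratic problems in [7], [11].

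### 2.3 The case of two groups of constraints

Under stronger growth conditions, a ray can take the place of the hyperplane.

**Definition 2.2** ([2]). A continuous function $f:\mathbb R\to\mathbb R$ belongs to the class $\mathcal F_2$ if, whenever $\ell$ is affine and $f(u_0)<\ell(u_0)$, the equation $f=\ell$ has a solution on each side of $u_0$. A function $f$ is *strongly coercive* if $f(u)/\|u\|\to+\infty$ as $\|u\|\to\infty$.

For functions of either kind, **a ray that lies above the graph must point vertically upward.** To see this, let the ray start at $(u,t)$ and have direction $(v,\tau)$. A downward vertical ray clearly meets the graph. If $v\ne0$, the ray meets the graph in the first case by the definition of $\mathcal F_2$. In the second case it does so because $f(u+sv)-t-s\tau\to+\infty$ as $s\to+\infty$.

**Theorem 2.2.** *Let $z$ be optimal for $(R)$, and let $J$ be its set of slack blocks. Then there are scalars $\lambda_l\ge0$ such that*

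$$
a_{0j}+\sum_{l\in L}\lambda_la_{lj}=0\qquad(j\in J).\tag{1}
$$

*Assume further that $L=L_1\cup L_2$, that some such $\lambda$ vanishes on $L_2$, and that the following conditions hold.*

*(i) Each of the continuous functions $f_j$ belongs to $\mathcal F_2$ or is strongly coercive.*

*(ii) The constraints in $L_1$ are termwise parallel, and for each $j$ the vectors $a_{lj}$ ($l\in L_2$) are nonnegative multiples of one vector $q_j$.*

*(iii) If $j\in J$ has $\beta_{lj}=0$ for all $l\in\{0\}\cup L_1$ and $\beta_{lj}\le0$ for all $l\in L_2$, then $\beta_{lj}=0$ for all $l\in L_2$.*

*Then $(R)$ attains its minimum at an E-solution.*

*Proof.* The existence of $\lambda$ follows as in [2] from Farkas' lemma [10, Section 7.3]: if $c^Td\ge0$ whenever $b_l^Td\le0$ for all $l\in L$, then $c+\sum_l\lambda_lb_l=0$ for some $\lambda\ge0$. Indeed, if $\sum_{j\in J}a_{lj}^Td_j\le0$ for all $l\in L$, then a small step along $(d_j)_{j\in J}$ preserves feasibility. Optimality then gives $\sum_{j\in J}a_{0j}^Td_j\ge0$.

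For the second assertion, fix $j\in J$. Since $n_j+1\ge2$, condition (ii) gives a vector $d\ne0$ orthogonal to all $a_{lj}$ with $l\in L_1$. By (1), it is also orthogonal to $a_{0j}$. Choose its sign so that $q_j^Td\le0$. Then $d\in K_j$.

If $d$ points vertically upward, then block $j$ satisfies the premise of (iii). In that case all $\beta_{lj}$ vanish, and $-d\in K_j$ as well. Thus $K_j$ always contains a nonzero vector that does not point vertically upward. By (i) and the observation on rays, alternative (b) of Lemma 2.1 is impossible for block $j$. We can therefore replace the blocks in $J$ one after another. $\square$

**Remark 2.3.** Theorem 2.2 contains Theorem 2.6 of [2]. Conditions (i) and (ii) follow from the hypotheses of that theorem, and (iii) is its sign condition (36), required here only on $J$. We read (36) as excluding the sign pattern it describes, which is how [2] uses it. Continuity of the strongly coercive functions is implicit in [2], whose proof also relies on intermediate values.

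Theorem 2.5 of [2] concerns two constraints with $\lambda_1\lambda_2=0$. Number them so that $\lambda_2=0$, and take $L_1=\{1\}$ and $L_2=\{2\}$. Then (ii) is automatic. The sign condition (30) of [2] forbids $\beta_{0j},\beta_{1j},\beta_{2j}\le0$ with some inequality strict for $j\in J$, and so it implies (iii).

### 2.4 The case of composite constraints

The remaining exactness theorems of [2] concern the relaxation

$$
\begin{aligned}
\min\ \ & h_0(x)+g_0(\beta_{01}y_1,\dots,\beta_{0N}y_N)\\
\text{s.t.}\ \ & h_l(x)+g_l(\beta_{l1}y_1,\dots,\beta_{lN}y_N)\le\rho_l\quad(l\in L),\\
& f_j(x_j)\le y_j\quad(j=1,\dots,N),
\end{aligned}\tag{2}
$$

with real-valued $g_l$ and $h_l$. They are proved there through the KKT conditions, assuming convexity and a Slater point. A one-coordinate move gives the conclusion without these two assumptions.

**Theorem 2.3.** *Let the $f_j$ be continuous. Assume that each block $x_j$ contains a coordinate $\xi$ such that, at every $x$, the derivatives $\partial h_l/\partial\xi$ ($l\in\{0\}\cup L$) exist and satisfy*

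$$
\frac{\partial h_0}{\partial\xi}\ne0,\qquad \frac{\partial h_0}{\partial\xi}\,\frac{\partial h_l}{\partial\xi}\ge0\quad(l\in L).
$$

*Then every optimal solution of (2) is an E-solution.*

*Proof.* Suppose that block $j$ of an optimal solution is slack, and vary only its coordinate $\xi$. Derivatives have the intermediate value property (Darboux's theorem), so $\partial h_0/\partial\xi$ has constant sign along this line. In one of the two directions, therefore, $h_0$ strictly decreases and no $h_l$ increases. A small step in that direction keeps $f_j(x_j)<y_j$, which contradicts optimality. $\square$

The derivative condition is Assumption 3 of [2], or Assumption 2 when all $n_j=1$. Real-valued convex functions on $\mathbb R^{n_j}$ are continuous, so Theorems 2.8 and 2.9 of [2] follow.

| Constraints | Result in [2] | Result here | Change in hypotheses |
|---|---|---|---|
| Termwise parallel | Theorems 2.2, 2.3 | Theorem 2.1 | Boundedness replaces attainment |
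| Two constraints or two groups | Theorems 2.5, 2.6 | Theorem 2.2 | Essentially none |
| Composite | Theorems 2.8, 2.9 | Theorem 2.3 | Continuity of the $f_j$ replaces convexity; no Slater point |

Table 1: The exactness theorems of [2] and their counterparts in this note.
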